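\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Error Bounds for Arithmetic Algorithms with Non-Linear Errors under Stochastic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under stochastic rounding (SR), rounding errors partly compensate each other. De Oliveira Castro, El Arar, Petit, and Sohier quantified this for sum-product algorithms in which no rounding error is multiplied by itself, and left the non-linear case open. We bound the forward error of every branch-free algorithm built from the four arithmetic operations and square roots, assuming exact inputs, ideal SR, and no overflow or underflow. With probability at least $1-\lambda-\varepsilon$, the relative error is at most $\K(\exp(\tau\sqrt{2\ln(2/\lambda)}+\tau^2)-1)$. Here $\K$ is a condition number of the algorithm, $\tau=u\sqrt V/2$, $u$ is the unit roundoff, and $V$ is a sum of squared multiplicities of rounding errors. The explicit term $\varepsilon$ is zero unless a divisor or radicand suffers cancellation. Both constants in the exponent are optimal. A second bound confines $\K$ to terms of order $u^2$. For multi-linear errors we remove $\K$ altogether, which lowers the exponent in the error bound for Karatsuba multiplication. Finally, the conjecture that the drift of an algorithm with $n$ operations is negligible when $nu^2=o(1)$ holds for sum-product algorithms of bounded degree and fails in general.
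\end{abstract}

\section{Introduction}

\emph{Stochastic rounding} (SR) sends a real number at random to one of its two floating-point neighbors, with probabilities that make the result correct on average. Each rounding error then has mean zero given the earlier ones~\cite{chm}. For many algorithms with $n$ operations, this turns a worst-case error bound in $\Oh(nu)$ into a probabilistic bound in $\Oh(\sqrt n u)$. The survey~\cite{survey} describes the field as of 2026.

Bounds of this kind have been obtained in three ways. One can control each product of rounding factors through its logarithm and take a union bound~\cite{hm,chm}, build a martingale that ends at the forward error~\cite{iz,hi}, or estimate the variance and use Chebyshev's inequality~\cite{variance}. Our starting point is the general martingale construction of de Oliveira Castro, El Arar, Petit, and Sohier~\cite{source}. It covers directed acyclic graphs (DAGs) of additions, subtractions, and multiplications whose errors are \emph{multi-linear}: no operation contributes to both factors of a product. Their Theorems~3.3 and~3.6 state that, with probability at least $1-\lambda$,
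\begin{equation}\label{eq:old}
\frac{|\hat z-z|}{|z|}\le \K_z\sqrt{u\gamma_{2m}(u)}\sqrt{\ln(2/\lambda)},
\qquad \gamma_m(u)=(1+u)^m-1 .
\end{equation}
Here $\K_z$ is a condition number and $m$ is the number of martingale increments, written $m-1$ in those statements.

This result has three limitations. It excludes division, square roots, and even the square of a computed value, and~\cite[Section~5]{source} poses general non-linear algorithms as an open problem. The bound grows exponentially once $mu>1$. Finally, $\K_z$ can greatly overestimate the error, as the experiments of~\cite{source} on Karatsuba multiplication show.

Particular non-linear algorithms have been analyzed, including variance computation~\cite{nonlinear} and ReLU networks~\cite{blh}. Exponentiation is treated in~\cite{expo}, which we know only through~\cite{survey}; we claim no priority for the computation of powers. Other recent work concerns SR with few random bits~\cite{limited} and tools that compute probabilistic error thresholds for a given program~\cite{tao,shi}. We know of no earlier closed-form bound, valid to all orders in $u$, that extends~\eqref{eq:old} to general DAGs.

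Section~\ref{sec:general} proves such a bound (Theorem~\ref{thm:main}) for ideal SR without overflow or underflow. The length $m$ is replaced by a parameter $V$ that accounts for the reuse of rounding errors. For fixed $\lambda$, the relative error is $\Oh(\K_z\sqrt V u)$ as long as $Vu^2=\Oh(1)$. Divisors and radicands that suffer cancellation enlarge $V$ and add an explicit failure probability. In the setting of~\eqref{eq:old} we have $V=m$, and the new bound is smaller whenever~\eqref{eq:old} improves on the worst-case bound. We then remove $\K_z$ from the first-order term for all DAGs (Theorem~\ref{thm:second}), and from all terms for multi-linear errors (Theorem~\ref{thm:multi}).

The main idea is to write the computed result as a fixed linear combination of positive factors, each lying between the harmonic and arithmetic means of one family of monomials in the $1+\delta_v$. This description is preserved by all five operations, provided divisors and radicands stay accurate. Convexity then reduces the analysis to a single monomial.

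Section~\ref{sec:examples} gives applications. For Karatsuba multiplication with $2^k$ bounded coefficients and $ku^2$ small, the absolute error bound drops from order $\sqrt k\,6^ku$ to $18^{k/2}u$. Section~\ref{sec:drift} treats the drift conjecture of~\cite{source} and shows that the constants of Theorem~\ref{thm:main} are optimal.

\section{Preliminaries}

We use binary floating-point numbers with precision $p\ge2$ and unbounded exponents, and set $u=2^{1-p}$. If $x$ lies strictly between consecutive floating-point numbers $x^-$ and $x^+$, SR returns $x^+$ with probability $(x-x^-)/(x^+-x^-)$ and $x^-$ otherwise, using fresh randomness. Representable numbers are unchanged. This is the mode called SR-nearness in~\cite{source}.

An algorithm is a DAG whose inputs are floating-point numbers and whose operations, numbered $1,\dots,n$ in execution order, belong to $\{+,-,\times,/,\sqrt{\ }\}$. It is a \emph{sum-product} DAG if it uses only $+,-,\times$. We write $w$ for both a node and its exact value, $\hat w$ for its computed value, and $z$ for the last operation. Exact divisors are assumed nonzero and exact radicands positive. Other values may vanish.

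Rounding multiplies the result of operation $v$ by
\[
1+\delta_v=e^{\eta_v},\qquad |\delta_v|\le u,
\]
with $\delta_v=0$ if that result is representable. If the rounded computation meets an undefined operation, it stops, the remaining $\delta_v$ are set to zero, and we count any error bound as violated. Let $\F_v$ be the $\sigma$-algebra generated by $\delta_1,\dots,\delta_v$. The definition of SR gives $\E[\delta_v\mid\F_{v-1}]=0$, as observed in~\cite{chm}. Following Higham and Mary~\cite{hm}, we work with the logarithms $\eta=(\eta_1,\dots,\eta_n)$. We need a variant of Hoeffding's lemma~\cite{hoeffding}.

\begin{lemma}\label{lem:mgf}
For every $a\in\mathbb R^n$,
\begin{equation}\label{eq:mgf}
\E e^{\ip a\eta}\le\exp\Big(\frac{u^2}8\sum_v\max\{a_v(a_v-1),0\}\Big)
\le\exp\Big(\frac{u^2}8\big(\|a\|_2^2+\|a\|_1\big)\Big).
\end{equation}
In particular, for $d\in\mathbb Z^n$ and $t\ge0$,
\begin{equation}\label{eq:int}
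\E e^{\pm t\ip d\eta}\le\exp\big(u^2\|d\|_2^2\,t(t+1)/8\big).
\end{equation}
\end{lemma}

\begin{proof}
Given $\F_{v-1}$, the variable $\eta_v$ takes at most two values, which differ by at most $\ln(1+u)\le u$. Let $\Lambda(t)=\ln\E[e^{t\eta_v}\mid\F_{v-1}]$. Then $\Lambda(0)=\Lambda(1)=0$. Moreover, $\Lambda''(t)$ is the variance of a distribution on these two values, so $0\le\Lambda''\le u^2/4$. Convexity gives $\Lambda\le0$ on $[0,1]$. The concave function $\Lambda(t)-u^2t(t-1)/8$ vanishes at $0$ and $1$, so it is nonpositive outside $[0,1]$. Successive conditioning proves~\eqref{eq:mgf}. For~\eqref{eq:int}, use $\|d\|_1\le\|d\|_2^2$.
\end{proof}

A \emph{random sign} is a variable uniform on $\{-1,1\}$.

\begin{lemma}[Bonami's inequality~\cite{bonami}]\label{lem:bonami}
Let $\xi_1,\dots,\xi_n$ be independent random signs and $\nu\ge2$. For real numbers $a_S$ indexed by $S\subseteq\{1,\dots,n\}$,
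\[
\Big(\E\Big|\sum_S a_S\prod_{v\in S}\xi_v\Big|^\nu\Big)^{2/\nu}\le\sum_S(\nu-1)^{|S|}a_S^2 .
\]
\end{lemma}

\section{Errors in general computation graphs}\label{sec:general}

\subsection{Condition number and multiplicities}

We attach to each node a magnitude $\bar w\ge|w|$ and a finite set $D_w\subset\mathbb Z^n$ of multiplicity vectors. In the following table, $\mathbf e_w$ is the unit vector of operation $w$, and sets are added and subtracted elementwise.
\begin{center}
\begin{tabular}{lll}
\toprule
node $w$ & $\bar w$ & $D_w$\\
\midrule
input & $|w|$ & $\{0\}$\\
$x\pm y$ & $\bar x+\bar y$ & $\mathbf e_w+(D_x\cup D_y)$\\
$x\times y$ & $\bar x\,\bar y$ & $\mathbf e_w+D_x+D_y$\\
$x/y$ & $\bar x/|y|$ & $\mathbf e_w+D_x-D_y^*$\\
$\sqrt y$ & $\sqrt y$ & $\mathbf e_w+(\{0\}\cup D_y^*)$\\
\bottomrule
\end{tabular}
\end{center}
For $w\ne0$, set $\K_w=\bar w/|w|$. On sum-product DAGs this is the condition number of~\cite{source}. A divisor or radicand $y$ is \emph{critical} if $\K_y>1$. We set $D_y^*=D_y$ if $y$ is not critical, and otherwise
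\begin{equation}\label{eq:star}
D_y^*=\{(q+1)d-qd':d,d'\in D_y\},\qquad q=1+\lceil 3\K_y/2\rceil .
\end{equation}
The parameters of our bounds are
\begin{equation}\label{eq:param}
V_w=\max_{d\in D_w}\|d\|_2^2,\qquad V=V_z,\qquad \tau=\frac{u\sqrt V}2,\qquad
\varepsilon=\sum_{y\text{ critical}}2\exp\Big(-\frac1{4\K_y^2V_yu^2}\Big).
\end{equation}
Note that $V_w\ge1$ for every operation $w$. We have $\varepsilon=0$ for all sum-product DAGs, and for all DAGs with positive inputs and no subtraction.

The sets $D_w$ need not be formed. Our bounds remain valid when each $V_w$ is replaced by an upper bound, and the next lemma supplies these in one pass over the DAG.

\begin{lemma}\label{lem:V}
For a sum or difference, $V_w=1+\max\{V_x,V_y\}$. For a product,
\[
V_w\le1+\big(\sqrt{V_x}+\sqrt{V_y}\big)^2,
\]
and $V_w=1+V_x+V_y$ if no operation contributes to both $x$ and $y$. The product rules also hold for a quotient, with $V_y^*=\max_{d\in D_y^*}\|d\|_2^2$ in place of $V_y$. For a square root, $V_w=1+V_y^*$. For critical $y$, we have $V_y^*\le49\K_y^2V_y$.
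\end{lemma}

\begin{proof}
Vectors of $D_x$ and $D_x^*$ are supported on the operations contributing to $x$. The rules follow from the triangle inequality and the orthogonality of vectors with disjoint supports. Finally, $V_y^*\le(2q+1)^2V_y$. We have $2q+1=7$ if $1<\K_y\le4/3$, and $2q+1\le5+3\K_y\le7\K_y$ otherwise.
\end{proof}

\subsection{Addition, multiplication, and enclosures}

For now we treat $\eta$ as a free variable in a set $\G\subseteq\mathbb R^n$, and computed values as functions of $\eta$.

\begin{definition}
A positive function $\rho$ on $\G$ is \emph{enclosed} by a finite set $D\subset\mathbb Z^n$ if there is a probability distribution $\mu$ on $D$, not depending on $\eta$, such that
\begin{equation}\label{eq:encl}
\rho(\eta)\le\sum_d\mu(d)e^{\ip d\eta}
\quad\text{and}\quad
\frac1{\rho(\eta)}\le\sum_d\mu(d)e^{-\ip d\eta}
\qquad\text{for all }\eta\in\G .
\end{equation}
\end{definition}

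Comparisons with harmonic means of monomials are also used in geometric programming~\cite{duffin}. Here it matters that both inequalities use the same $\mu$.

\begin{lemma}\label{lem:closure}
Let $\rho$ and $\rho'$ be enclosed by $D$ and $D'$. Then:
\begin{enumerate}
\item[(a)] $\rho\rho'$ is enclosed by $D+D'$, and $1/\rho$ by $-D$;
\item[(b)] $a\rho+(1-a)\rho'$ is enclosed by $D\cup D'$ for every constant $a\in[0,1]$;
\item[(c)] $\rho^k$ is enclosed by $\{kd:d\in D\}$ for every integer $k\ge1$, and $\sqrt\rho$ by $\{0\}\cup D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), multiply the inequalities~\eqref{eq:encl} for $\rho$ and $\rho'$, or exchange the two inequalities for $\rho$. For (b), use the distribution $a\mu+(1-a)\mu'$ and the convexity of $x\mapsto1/x$. For (c), use Jensen's inequality for $x\mapsto x^k$, and $\rho^{\pm1/2}\le(1+\rho^{\pm1})/2$.
\end{proof}

\subsection{Division and square root}

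A critical node is a difference of enclosed functions. It can itself be enclosed, at the price of larger multiplicities, as long as the cancellation does not get much worse than in exact arithmetic.

\begin{lemma}\label{lem:cancel}
Let $y$ be critical and $b=(\K_y-1)/2$. Suppose that $P$ and $Q$ are enclosed by $D_y$ and that $Q/P\le e^{1/\K_y}$ on $\G$. Then $(1+b)P-bQ$ is positive and enclosed by $D_y^*$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cancel}.
\end{proof}

\begin{proposition}\label{prop:repr}
There is a set $\G\subseteq\mathbb R^n$ containing a neighborhood of $0$, with $\Prob(\eta\notin\G)\le\varepsilon$, on which all operations are defined and
\begin{equation}\label{eq:repr}
\hat z=\sum_jc_j\rho_j(\eta),\qquad \sum_jc_j=z,\qquad\sum_j|c_j|=\bar z .
\end{equation}
The sum is finite, the $c_j$ are constants, and each $\rho_j$ is enclosed by $D_z$. For a sum-product DAG, $\G=\mathbb R^n$ and $\rho_j=e^{\ip{d_j}\eta}$ with $d_j\in D_z$.
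\end{proposition}

\begin{proof}
We construct such a representation for each node in execution order, starting with $\G=\mathbb R^n$ and shrinking it when needed. An input $w$ is represented as $w\cdot1$. For $x\pm y$ we concatenate the two representations, with the appropriate sign. For $x\times y$ we expand their product. In both cases we multiply every term by $e^{\eta_w}$, which is enclosed by $\{\mathbf e_w\}$, and apply Lemma~\ref{lem:closure}(a). This proves the sum-product case.

Let $y$ be a divisor or radicand. In $\hat y/y=\sum_j(c_j/y)\rho_j$, the positive coefficients sum to $1+b$ and the negative ones to $-b$, where $b=(\K_y-1)/2$. If $b=0$, then $\hat y/y$ is enclosed by $D_y=D_y^*$, by Lemma~\ref{lem:closure}(b). If $b>0$, the same lemma gives $\hat y/y=(1+b)P-bQ$ with $P$ and $Q$ enclosed by $D_y$. At the first use of $y$ as a divisor or radicand, we remove from $\G$ the points where $Q/P>e^{1/\K_y}$. On what remains, $\hat y/y$ is positive and enclosed by $D_y^*$, by Lemma~\ref{lem:cancel}.

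For $w=x/y$, we now divide the coefficients of $\hat x$ by $y$ and multiply its factors by $e^{\eta_w}(\hat y/y)^{-1}$. For $w=\sqrt y$, we use the single term $\sqrt y\cdot e^{\eta_w}\sqrt{\hat y/y}$. Lemma~\ref{lem:closure} gives the required enclosures.

It remains to examine the removed sets. The ratio $Q/P$ is enclosed by $D_y-D_y$. The upper bound in~\eqref{eq:encl} tends to $1$ as $\eta\to0$, so a neighborhood of $0$ survives each removal. Vectors of $D_y-D_y$ have squared norm at most $4V_y$. For $t\ge1$, the inequalities of Jensen and Markov and~\eqref{eq:int} therefore bound the probability of the removed set by
\[
\exp\big(u^2V_y\,t(t+1)/2-t/\K_y\big)\le\exp\big(u^2V_yt^2-t/\K_y\big).
\]
If $t=1/(2\K_yV_yu^2)$ is at least $1$, this choice gives half the term of $y$ in~\eqref{eq:param}. Otherwise that term exceeds $2e^{-1/2}>1$. Summing over the critical nodes completes the proof.
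\end{proof}

\subsection{Error bounds}

We state the bounds for the absolute error. When $z\ne0$, dividing by $|z|$ replaces $\bar z$ by $\K_z$.

\begin{theorem}\label{thm:main}
Consider any DAG over $\{+,-,\times,/,\sqrt{\ }\}$, with $\tau$ and $\varepsilon$ as in~\eqref{eq:param}. Let $0<\lambda<1$ and $L=\ln(2/\lambda)$. Under SR, with probability at least $1-\lambda-\varepsilon$,
\begin{equation}\label{eq:main}
|\hat z-z|\le\bar z\Big(e^{\tau\sqrt{2L}+\tau^2}-1\Big).
\end{equation}
\end{theorem}

\begin{proof}
If $\bar z=0$, then $\hat z=z=0$ on $\G$, so assume $\bar z>0$. Let $\mu_j$ be the distribution associated with $\rho_j$ in~\eqref{eq:repr}. Set $\pi=\sum_j|c_j|\mu_j/\bar z$, a probability distribution on $D_z$, and $S_d=\ip d\eta$. Since $\rho\ge2-1/\rho$ for $\rho>0$, we have on $\G$
\begin{equation}\label{eq:sandwich}
-\sum_d\mu_j(d)\big(e^{-S_d}-1\big)\le\rho_j-1\le\sum_d\mu_j(d)\big(e^{S_d}-1\big).
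\end{equation}
Hence $|\hat z-z|\le\bar z\big(\sum_d\pi(d)e^{|S_d|}-1\big)$ on $\G$.

We average exponential moments, as Hoeffding does for sums of dependent variables~\cite[Section~5]{hoeffding}. Let $t=1+\sqrt{2L}/\tau$ and $r=\tau^2t=\tau\sqrt{2L}+\tau^2$. By~\eqref{eq:int}, $\E e^{t|S_d|}\le2e^{\tau^2t(t+1)/2}$ for every $d\in D_z$. By Markov's inequality, the event
\begin{equation}\label{eq:event}
\sum_d\pi(d)e^{t|S_d|}\le e^{tr}
\end{equation}
fails with probability at most $2e^{-\tau^2t(t-1)/2}\le2e^{-L}=\lambda$. On this event, Jensen's inequality gives $\sum_d\pi(d)e^{|S_d|}\le e^r$.
\end{proof}

The first-order term of~\eqref{eq:main} is $\bar z\sqrt V\,u\sqrt{L/2}$. We next replace $\bar z\sqrt V$ by the actual sensitivity of the result,
\[
\sigma=\|g\|_2,\qquad g_v=\frac{\partial\hat z}{\partial\eta_v}(0).
\]
Thus $g_v$ is the exact value of node $v$ times the derivative of the output with respect to that value. These coefficients, and their computation by one reverse sweep, go back to Linnainmaa~\cite{linnainmaa}. For summation, $\sigma$ is the $2$-norm of the partial sums used by Hallman and Ipsen~\cite{hi}. The issue for a general DAG is the remainder.

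\begin{lemma}\label{lem:tangent}
Let $f(s)=e^s-1-s$. If $r>0$ and $(t-1)r\ge2$, then for all $s\ge0$,
\[
f(s)\le f(r)+f'(r)\big(e^{t(s-r)}-1\big)/t .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:elementary}.
\end{proof}

\begin{theorem}\label{thm:second}
For any DAG as in Theorem~\ref{thm:main}, we have $\sigma\le\bar z\sqrt V$. Let $0<\lambda<1$ and $L=\ln(4/\lambda)$. Under SR, with probability at least $1-\lambda-\varepsilon$,
\begin{equation}\label{eq:second}
|\hat z-z|\le\sigma u\sqrt{L/2}+\bar z\Big(e^{\tau\sqrt{2L}+\tau^2}-1-\tau\sqrt{2L}\Big).
\end{equation}
If $Vu^2L\le1$, the second term is $\Oh(\bar zVu^2L)$ with an absolute constant.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, with the new value of $L$; the case $\bar z=0$ is again trivial. Subtract $\sum_d\mu_j(d)S_d$ from~\eqref{eq:sandwich} and use $f(\pm s)\le f(|s|)$. With $\tilde g=\sum_jc_j\sum_d\mu_j(d)\,d$, we obtain on $\G$
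\begin{equation}\label{eq:remainder}
|\hat z-z-\ip{\tilde g}\eta|\le\bar z\sum_d\pi(d)f(|S_d|).
\end{equation}
The right-hand side is $\Oh(\|\eta\|_2^2)$ near $0$, so $\tilde g=g$. It follows that $\sigma\le\bar z\sqrt V$ and $\|g\|_1\le\bar zV$.

Since $(t-1)r\ge2L\ge2$, Lemma~\ref{lem:tangent} applies. Averaging it over $\pi$ shows that the right-hand side of~\eqref{eq:remainder} is at most $\bar zf(r)$ on the event~\eqref{eq:event}, which now fails with probability at most $\lambda/2$.

If $\sigma>0$, apply~\eqref{eq:mgf} to $a=\pm sg$ with $s=\sqrt{8L}/(\sigma u)$. By Markov's inequality,
\[
|\ip g\eta|\le\sigma u\sqrt{L/2}+u^2\|g\|_1/8\le\sigma u\sqrt{L/2}+\bar z\tau^2/2
\]
except with probability $2e^{-L}=\lambda/2$. This is trivially true if $\sigma=0$. We conclude with $f(r)+\tau^2/2\le e^r-1-\tau\sqrt{2L}$. The last assertion follows by expanding the exponential.
\end{proof}

\subsection{Multi-linear errors}

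For a sum-product DAG with multi-linear errors, $\varepsilon=0$, and the rules of Lemma~\ref{lem:V} are those that define the martingale length in~\cite{source}. Thus $V=m$. The worst-case bound in this setting is $|\hat z-z|\le\bar z\gamma_m(u)$.

\begin{corollary}\label{cor:compare}
Consider a sum-product DAG with multi-linear errors. Let $L=\ln(2/\lambda)$ and let $B=\sqrt{u\gamma_{2m}(u)L}$ be the factor in~\eqref{eq:old}. If $B\le\gamma_m(u)$, then
\[
e^{\tau\sqrt{2L}+\tau^2}-1\le\tfrac56B .
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:elementary}.
\end{proof}

For fixed $m$ and $\lambda$, the ratio of~\eqref{eq:main} to the corresponding bound from~\eqref{eq:old} tends to $1/2$ as $u\to0$. For $m$ of order $u^{-3/2}$, the new factor is $\Oh(u^{1/4})$ while $B\to\infty$.

For these DAGs we can also dispense with $\bar z$. The computed result is a polynomial
\[
\hat z=F(\delta)=z+\sum_{S\ne\emptyset}a_S\prod_{v\in S}\delta_v .
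\]
Define $\Phi(t)=\sum_{S\ne\emptyset}t^{|S|}a_S^2$. This is the variance of $F(\sqrt t\,\xi)$ for independent random signs $\xi_v$. The next theorem reduces the analysis of SR, whose errors are dependent, to this variance.

\begin{theorem}\label{thm:multi}
For a sum-product DAG with multi-linear errors under SR, and every $\nu\ge2$,
\[
\big(\E|\hat z-z|^\nu\big)^{2/\nu}\le\Phi\big((\nu-1)u^2\big).
\]
For $0<\lambda<1$ and $t=(1+2\ln(1/\lambda))u^2$, we have $|\hat z-z|\le\sqrt{e\,\Phi(t)}$ with probability at least $1-\lambda$.
\end{theorem}

\begin{proof}
We use a classical convex comparison. Let $H$ be convex in each variable separately. Bounding $H$ by its chord over $[-u,u]$ in the last variable, and using $\E[\delta_n\mid\F_{n-1}]=0$, gives
\[
\E[H(\delta)\mid\F_{n-1}]\le\tfrac12H(\delta_1,\dots,\delta_{n-1},u)+\tfrac12H(\delta_1,\dots,\delta_{n-1},-u).
\]
The right-hand side is again separately convex, so $\E H(\delta)\le\E H(u\xi)$ by induction. As $F$ is affine in each variable, we may take $H=|F-z|^\nu$. Lemma~\ref{lem:bonami} then gives the moment bound. For $\nu=2+2\ln(1/\lambda)$, Markov's inequality bounds the failure probability by $e^{-\nu/2}\le\lambda$.
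\end{proof}

\section{Error analysis using the general bounds}\label{sec:examples}

\subsection{Horner algorithm and expression trees}

For Horner's rule in degree $N$, we have $V=2N$, $\bar z=\sum_i|a_ix^i|$, and $\varepsilon=0$. Theorem~\ref{thm:main} gives
\[
|\hat z-z|\le\Big(e^{u\sqrt{N\ln(2/\lambda)}+Nu^2/2}-1\Big)\sum_{i=0}^N|a_ix^i|
\]
with probability at least $1-\lambda$. Like the Chebyshev bound of~\cite{variance}, this remains useful until $N$ is of order $u^{-2}$. Its leading term has $\sqrt{\ln(2/\lambda)}$ in place of $\lambda^{-1/2}$.

More generally, Lemma~\ref{lem:V} gives $V\le n$ for every expression tree with $n$ operations and no critical node. This includes continued fractions and nested radicals with positive terms.

\subsection{Matrix powers and normalization}

Let $A$ be an $N\times N$ matrix, and compute $A^k$, $k=2^j$, by $j$ squarings with the usual inner products. The errors are not multi-linear. If $V^{(i)}$ is the largest $V_w$ among the entries after $i$ squarings, then $V^{(i+1)}\le4V^{(i)}+N$, so $V\le N(k^2-1)/3$. Also, $\bar z$ is the corresponding entry of $|A|^k$. For fixed $\lambda$ and $Nk^2u^2\le1$, each entry therefore has error $\Oh(\bar zk\sqrt Nu)$ with probability at least $1-\lambda$. The worst-case bound is $\bar z\gamma_{N(k-1)}(u)$.

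As an example with a critical node, consider centering and normalizing a nonconstant vector $x$ of representable length $N$:
\[
c_i=x_i-\Big(\sum_jx_j\Big)\Big/N,\qquad y=\sum_ic_i^2,\qquad z=c_1/\sqrt y .
\]
Here $\K_y\le4\|x\|_2^2/y$. Lemma~\ref{lem:V} gives $V_{c_i}\le N+1$, $V_y\le5N+4$, and $V=\Oh(\K_y^2N)$. For fixed $\lambda$, as $\K_y^2Nu^2\to0$, we have $\varepsilon\to0$ and the bound~\eqref{eq:main} is $\Oh(\bar z\K_y\sqrt Nu)$.

\subsection{Karatsuba polynomial multiplication}

Let $A$ and $B$ have $2^k$ coefficients each. For $k=0$ their product is one multiplication. Otherwise, write $A=A_l+YA_h$ and $B=B_l+YB_h$ with $Y=X^{2^{k-1}}$. The subtractive variant studied in~\cite{source} recursively computes
\[
P_0=A_lB_l,\qquad P_1=(A_h-A_l)(B_l-B_h),\qquad P_2=A_hB_h,
\]
and returns
\begin{equation}\label{eq:kara}
AB=(1+Y)P_0+YP_1+Y(1+Y)P_2 .
\end{equation}
Each coefficient $r_i$ of $AB$ is a sum of at most four coefficients of $P_0,P_1,P_2$. We assume that these sums are evaluated separately, each in any fixed order. The errors are multi-linear, because each multiplication has one factor computed from $A$ and the other from $B$.

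\begin{theorem}\label{thm:kara}
There is an absolute constant $C$ such that the following holds under SR, for every $k\ge1$ and every coefficient $r_i$.
\begin{enumerate}
\item[(a)] Suppose that all input coefficients lie in $[-1,1]$, that $0<\lambda<1$, and that $ku^2(1+2\ln(1/\lambda))\le1$. Then, with probability at least $1-\lambda$,
\[
|\hat r_i-r_i|\le C\,18^{k/2}u\sqrt{1+2\ln(1/\lambda)} .
\]
\item[(b)] Suppose that the input coefficients are independent and identically distributed with second moment at most $1$, and that $ku^2\le1$. Then
\[
\big(\E|\hat r_i-r_i|^2\big)^{1/2}\le C\,6^{k/2}u .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:kara}.
\end{proof}

For the central coefficient and inputs of modulus one, $\bar z=6^k$; see~\cite[Appendix~C]{source}. The absolute bound from~\eqref{eq:old} is then of order $\sqrt k\,6^ku$. In terms of the size $N=2^k$, its exponent is about $2.585$. Theorem~\ref{thm:kara} lowers it to about $2.085$ for all bounded inputs, and to about $1.292$ in mean square for random inputs.

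\section{Doob--Meyer decomposition and optimality}\label{sec:drift}

In~\cite[Section~5]{source}, the error of a non-linear algorithm is split into a centered martingale and a predictable drift. The drift is conjectured there to be negligible when $nu^2=o(1)$. We read this with $n$ the number of operations, and compare the drift with the scale $\bar z\sqrt n\,u$.

For a sum-product DAG, write $\hat z=F(\delta)$ and let $X_k=F(\delta_1,\dots,\delta_k,0,\dots,0)-z$. This is the error when only the first $k$ operations are rounded. Its drift is
\[
A_k=\sum_{v\le k}\E[X_v-X_{v-1}\mid\F_{v-1}],
\]
and $X_k-A_k$ is a martingale. The \emph{degree} of a node is $1$ for an input, the maximum of the operand degrees for a sum or difference, and their sum for a product.

\begin{theorem}\label{thm:drift}
For a sum-product DAG of degree $\Delta$ and depth $h$ under SR, let $W=\max_{d\in D_z}\sum_vd_v(d_v-1)$. Then
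\[
|\E\hat z-z|\le\E\max_k|A_k|\le\bar z\big(e^{Wu^2/8}-1\big),
\qquad W\le V\le\Delta^2h .
\]
\end{theorem}

\begin{proof}
The first inequality follows from $\E X_n=\E A_n$. Each $d\in D_z$ has nonnegative integer entries, so $\prod_{v\le k}(1+\delta_v)^{d_v}$ is a submartingale by Jensen's inequality. Its drift is nondecreasing, with final expectation $\E e^{\ip d\eta}-1\le e^{Wu^2/8}-1$ by~\eqref{eq:mgf}. By Proposition~\ref{prop:repr}, $A_k$ is a linear combination of these drifts with $\sum_j|c_j|=\bar z$. This proves the second inequality. Clearly $W\le V$. By induction on the depth, both rules of Lemma~\ref{lem:V} give $V\le1+\Delta^2(h-1)\le\Delta^2h$.
\end{proof}

For bounded degree and $nu^2=o(1)$, the drift is thus $\Oh(\bar znu^2)=o(\bar z\sqrt n\,u)$ in mean, which proves the conjecture in that case. The following examples show what can happen otherwise. They use actual floating-point SR.

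\begin{proposition}\label{prop:lower}
Fix $\tau_0>0$ and an integer $J\ge1$, and let $Z_1,\dots,Z_J$ be independent standard normal variables. There are two families of DAGs, indexed by the precision, with positive inputs and no subtraction, such that $\tau\to\tau_0$ as $u\to0$ and:
\begin{enumerate}
\item[(a)] the first consists of sum-product DAGs with $n=\Oh(u^{-3/4})$, and $\hat z/z$ converges in distribution to $\frac1J\sum_je^{\tau_0Z_j}$;
\item[(b)] in the second, which uses divisions, $\hat z/z$ converges in distribution to $\frac1J\sum_je^{\tau_0Z_j+\tau_0^2/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:lower}
\begin{enumerate}
\item[(a)] For every $c>0$ there are sum-product DAGs with $\K_z=1$ and $nu^2\to0$ for which $(\E\hat z-z)/z\to c$.
\item[(b)] Suppose that Theorem~\ref{thm:main} holds with the exponent $\alpha\tau\sqrt{2L}+\beta\tau^2$, for constants $\alpha,\beta\ge0$, all precisions, all $\lambda$, and all DAGs without critical nodes. Then $\alpha\ge1$ and $\beta\ge1$.
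\end{enumerate}
\end{corollary}

\begin{proof}
In the first family, Fatou's lemma gives $\liminf\E\hat z/z\ge e^{\tau_0^2/2}$. Theorem~\ref{thm:drift} gives the matching upper bound, since $Wu^2/8\le\tau^2/2$. Choosing $e^{\tau_0^2/2}=1+c$ proves (a).

For (b), the first family with $J=1$ gives $\Prob(Z_1>\alpha\sqrt{2L}+\beta\tau_0)\le2e^{-L}$. Letting $L\to\infty$ forces $\alpha\ge1$. In the second family, the limit variable tends in probability to $e^{\tau_0^2}$ as $J\to\infty$. With $\lambda=1/2$, we obtain $\tau_0^2\le\alpha\tau_0\sqrt{2\ln4}+\beta\tau_0^2$ for every $\tau_0$. Hence $\beta\ge1$.
\end{proof}

Part (a) refutes the conjecture when the degree is unrestricted. It does so for any choice of error process, because the final drift always has expectation $\E\hat z-z$. For large $J$, the relative error even concentrates near the nonzero constant $c$.

\section{Conclusion}

For ideal SR without overflow or underflow, the bound of~\cite{source} extends to all branch-free algorithms over the five basic operations. The martingale length becomes the parameter $V$, and critical nodes cost an explicit failure probability. The constants in the exponent are optimal, and the condition number $\K_z$ is needed only from the second order on. For sum-product algorithms, the relative drift is controlled by $\K_zVu^2$ when $Vu^2$ is small, while $\K_znu^2$ does not control it.

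This optimality concerns the whole class of DAGs. For a particular algorithm, $V$ and $\K_z$ may be very pessimistic. Both ignore the contraction of self-correcting iterations, and $V$ can grow geometrically with the nesting depth of critical nodes. In such cases Theorem~\ref{thm:second} still identifies the first-order sensitivity, but its remainder and the term $\varepsilon$ may be small only in high precision.

\appendix

\section{Division and square root}\label{app:cancel}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Write $K=\K_y$, $R=Q/P$, and $H(R)=1-b(R-1)$, so that $(1+b)P-bQ=PH(R)$. Since $e^{1/K}-1\le1/(K-1)$, we have $H\ge1/2$ on $(0,e^{1/K}]$. Let $q$ be as in~\eqref{eq:star} and $\theta=b/q\in(0,1)$. We claim that on this interval
\begin{equation}\label{eq:H}
H(R)\le1-\theta+\theta R^{-q},\qquad 1/H(R)\le1-\theta+\theta R^q .
\end{equation}

The function $H$ is the tangent at $1$ to the convex function $R^{-b}$. Hence $H(R)\le R^{-b}=(R^{-q})^\theta$, and the weighted arithmetic--geometric mean inequality gives the first claim.

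For the second claim we compare derivatives. If $R\le1$, then $H(R)^{-2}\ge R^{2b}\ge R^{q-1}$, because $q-1\ge2b$. Next, the function $x\mapsto-\ln H(e^x)$ is convex on $[0,1/K]$, vanishes at $0$, and is at most $\ln2$ at $1/K$. So for $1\le R\le e^{1/K}$,
\[
H(R)^{-2}\le R^{2K\ln2}\le R^{q-1},
\]
because $2\ln2<3/2$. In both cases, integration from $1$ to $R$ gives
\[
\frac{1/H(R)-1}b=\int_1^RH(x)^{-2}\,dx\le\int_1^Rx^{q-1}\,dx=\frac{R^q-1}q ,
\]
which is the second claim.

Multiplying~\eqref{eq:H} by $P$ and $1/P$, respectively, we get
\[
\big(PH(R)\big)^{\pm1}\le(1-\theta)P^{\pm1}+\theta\big(P^{q+1}/Q^q\big)^{\pm1}.
\]
The function $P$ is enclosed by $D_y\subseteq D_y^*$, and $P^{q+1}/Q^q$ is enclosed by $D_y^*$ by Lemma~\ref{lem:closure}. The mixture of their distributions with weights $1-\theta$ and $\theta$ satisfies~\eqref{eq:encl} for $PH(R)$.
\end{proof}

\section{Two elementary inequalities}\label{app:elementary}

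\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $\phi(s)$ be the right-hand side minus the left-hand side, so that $\phi(r)=0$. Since $1/t\le r/(r+2)$,
\[
\phi(0)\ge f(r)-\frac{rf'(r)}{r+2}=\frac{2(e^r-1-r-r^2/2)}{r+2}\ge0 .
\]
For $s>0$, the derivative $\phi'(s)$ has the sign of $\psi(s)=\ln(e^r-1)+t(s-r)-\ln(e^s-1)$. This function is convex, tends to $+\infty$ at $0$, and satisfies $\psi(r)=0$ and $\psi'(r)=t-1-1/(e^r-1)>0$. Thus $\phi$ first increases, then decreases until $r$, and then increases again. It is therefore nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Let $s=m\ln(1+u)$ and $\theta=B/\gamma_m(u)\le1$. As $u\le1/2$, we have $mu\le1.24s$. From $\gamma_{2m}=\gamma_m(\gamma_m+2)$ we get
\[
uL=\theta^2\tanh(s/2)\le\theta^2\min\{s/2,1\}.
\]
Since $L\ge\ln2$, this gives $u\le\sqrt{u/2}\le\theta/\sqrt{2\ln2}\le0.85\theta$. Therefore
\[
\tau\sqrt{2L}+\tau^2=\sqrt{mu\cdot uL/2}+mu\cdot u/4\le(0.56+0.27)\theta s\le\tfrac56\theta s .
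\]
By convexity, $e^{5\theta s/6}-1\le\frac56\theta(e^s-1)=\frac56B$.
\end{proof}

\section{Karatsuba polynomial multiplication}\label{app:kara}

\begin{proof}[Proof of Theorem~\ref{thm:kara}]
By Theorem~\ref{thm:multi}, it suffices to bound $\Phi(t)$, or its expectation over the inputs. We therefore run the algorithm on real inputs with independent errors $\delta_v=\sqrt t\,\xi_v$, where $0<t\le1$.

\emph{Input classes.} Let $\mathcal C_4$ be the class of pairs $(A,B)$ of random polynomials, independent of each other and of the errors, whose coefficients have second moment at most $1$. It contains the deterministic inputs of (a). Let $\mathcal C_2$ be the subclass in which the coefficients of each polynomial are independent and identically distributed. Fix $\beta\in\{2,4\}$. In $\mathcal C_\beta$, the difference of two coefficients of one polynomial has second moment at most $\beta$. Let $\varphi_k$ be the supremum of the mean square error over all inputs of size $2^k$ in $\mathcal C_\beta$ and all output coefficients. Set
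\[
\kappa=\beta^2(1+t)^2,\qquad\Gamma=2+\kappa\ge6 .
\]

Consider a recursive call reached through $s$ branches of type $P_1$. After division by $\kappa^{s/4}$, its two inputs form a pair in $\mathcal C_\beta$, independent of the errors made inside the call. Indeed, its distinct input coefficients depend on disjoint sets of original coefficients and errors. We give this call the weight $\kappa^s$. The calls of size $2^j$ have total weight $\Gamma^{k-j}$.

\emph{Sensitivities.} Fix an output $r_i$, with computed value $F(\delta)$. Let $G_v$ be the coefficient of $\delta_v$ in $F(\delta_1,\dots,\delta_v,0,\dots,0)$. The error is $\sum_vG_v\delta_v$, and these terms are orthogonal. Its mean square is thus $t\sum_v\E G_v^2$.

By~\eqref{eq:kara}, when later operations are exact, the output of a call of size $M$ enters the final product multiplied by a polynomial $U(X^M)$. This polynomial is a monomial times a product of distinct factors $1+X^{2^l}$, so its coefficients are $0$ or $1$. We now bound $\sum\E G_v^2$ over the operations made directly by a call of size $2^j$ and weight $\kappa^s$.

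\begin{itemize}
\item If $j=0$, there is one multiplication, and $\E G_v^2\le\kappa^s$.

\item If $j\ge1$, there are $2^j$ subtractions. Each produces a coefficient of one input of the $P_1$ call. The other input has degree less than $2^{j-1}$, and the multiplier of that call is a polynomial in $X^{2^{j-1}}$. Hence $G_v$ is zero or the unrounded difference times a single coefficient of the other input, rounded or not. By independence, $\E G_v^2\le\kappa^{s+1}$.

\item If $j\ge1$, only output coefficients whose index is congruent to $i$ modulo $2^j$ affect $r_i$. There are at most two, so at most six additions matter. For each, $G_v$ is zero or a sum of at most four computed coefficients of $P_0,P_1,P_2$, each multiplied by at most two further rounding factors. Each of these coefficients is conditionally unbiased given the inputs of its call, so its second moment is at most $\kappa^{s+1}(4^{j-1}+\varphi_{j-1})$. Thus $\E G_v^2\le16(1+t)^2\kappa^{s+1}(4^{j-1}+\varphi_{j-1})$.
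\end{itemize}

\emph{Recurrence.} Summing over all calls gives
\[
\varphi_k\le t\Gamma^k+t\kappa\sum_{j=1}^k\Gamma^{k-j}\Big(2^j+96(1+t)^2\big(4^{j-1}+\varphi_{j-1}\big)\Big).
\]
Let $\psi_k=\varphi_k/\Gamma^k$. Since $\Gamma\ge6$ and $t\le1$, there is an absolute constant $C_0$ with $\psi_k\le C_0t(1+\sum_{j<k}\psi_j)$ for all $k\ge0$. By induction, $\psi_k\le C_0t(1+C_0t)^k$. As $\Gamma\le(2+\beta^2)(1+t)^2$,
\[
\varphi_k\le C_0e^{(C_0+2)kt}(2+\beta^2)^k\,t .
\]
For (a), take $\beta=4$ and $t=(1+2\ln(1/\lambda))u^2\le1/k$ in the tail bound of Theorem~\ref{thm:multi}. For (b), take $\beta=2$ and $t=u^2\le1/k$, apply its moment bound with $\nu=2$ conditionally on the inputs, and average.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\ell=\lfloor u^{-1/2}\rfloor$. Compute $s=1+\ell u/2$ by starting from $1$ and adding the input $u/2$ a total of $\ell$ times. The computed partial sums stay in $[1,2)$, where the spacing is $u$, so every addition lands on a midpoint. Hence
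\[
\frac{\hat s}s=1+\zeta,\qquad\zeta=\frac u{2s}\sum_{i=1}^\ell\xi_i ,
\]
with independent random signs $\xi_i$. We have $s\to1$, $|\zeta|\le\sqrt u$, $\E\zeta^2\sim\ell u^2/4$, and $\E\zeta^4\le3(\E\zeta^2)^2$. The set $D_s$ consists of $0$--$1$ vectors and contains the one that equals $1$ on all $\ell$ additions.

For (a), let $k=\lfloor2\tau_0/(u\sqrt\ell)\rfloor=\Oh(u^{-3/4})$. Compute $y=s^k$ by $k-1$ successive multiplications by the same computed $\hat s$. Then $V_y=k^2\ell+k-1$, so $u^2V_y/4\to\tau_0^2$. Moreover,
\[
\ln(\hat y/y)=k\zeta+\Oh(k\zeta^2)+\Oh(ku).
\]
By the central limit theorem, $k\zeta$ converges in distribution to $\tau_0Z_1$. The other two terms tend to zero in probability.

For (b), let $k=\lfloor4\tau_0^2/(\ell u^2)\rfloor$. Compute $k$ separate copies $s_1,\dots,s_k$ of $s$, with independent errors $\zeta_1,\dots,\zeta_k$, and then $y=1/(s_1\cdots s_k)$. Now $V_y=k\ell+k$, and again $u^2V_y/4\to\tau_0^2$. We have
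\[
\ln(\hat y/y)=-\sum_j\zeta_j+\frac12\sum_j\zeta_j^2+\Oh\Big(\sqrt u\sum_j\zeta_j^2\Big)+\ip d\eta ,
\]
where $d$ has entries $\pm1$ on the $k-1$ multiplications and the division, and is zero elsewhere. The first sum is a multiple of a sum of $k\ell$ independent signs and converges in distribution to $\tau_0Z_1$. The sum $\sum_j\zeta_j^2$ has mean tending to $\tau_0^2$ and variance $\Oh(1/k)$. Since $ku^2\to0$, inequality~\eqref{eq:int} and Markov's inequality show that $\ip d\eta\to0$ in probability. Thus $\ln(\hat y/y)$ converges in distribution to $\tau_0Z_1+\tau_0^2/2$.

In both cases, let $z$ be the sum of $J$ separately computed copies of $y$. These copies are independent. The final additions increase $V$ by at most $J-1$ and multiply the result by $1+\Oh(Ju)$, which gives the stated limits.
\end{proof}

\end{document}
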